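# Learning Clean Return Distributions under Unknown Additive Reward Noise

Claude

*Autonomous unpublished manuscript*

## Summary

Reward noise accumulates in the return, so a distributional learner converges to the wrong law. This paper determines the sample cost of removing that noise in tabular discounted problems with a generative model. The noise is additive, independent and has one law throughout the environment. That law is unknown and may be biased, asymmetric and without moments. If the clean rewards are bounded and at least one of them is deterministic, the clean return distributions can be learned up to a common translation. The cost of denoising adds to the cost of the horizon instead of compounding with it.

## Contribution(s)

1. In this setting, we show that $H^3/\varepsilon^2+(\sigma/\varepsilon)^{\Theta(1/\varepsilon)}$ samples per state-action pair are necessary and sufficient to evaluate a stationary policy to small Wasserstein error $\varepsilon$, up to constants and a confidence logarithm. Here $H$ is the effective horizon and $\sigma\ge1$ is a quantile width of the noise.
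   **Context:** The first term is the optimal rate for clean rewards (Rowland et al., 2024; Peng et al., 2024). Our lower bound already holds for known Gaussian noise.

2. We prove that two sums of independent $[-1,1]$-valued variables whose first $d\ge40$ moments agree term by term are within Wasserstein distance $O(1/d)$, whatever the number of terms.
   **Context:** The case of one term is known (Kong & Valiant, 2017). Adding up the one-term bounds loses a factor of the horizon.

3. If the policy keeps returning to random rewards, we remove the exponential term down to accuracies exponentially small in $H$. We also give a risk-sensitive control guarantee for policies that do not read rewards.
   **Context:** Under recurrence, the return distribution is thus learnable with polynomially many samples at accuracies where a single reward distribution is not.

## Abstract

We study distributional reinforcement learning when each reward is observed with independent additive noise of one arbitrary, unknown law. The environment is a finite discounted Markov decision process with a generative model and effective horizon $H$. Its clean rewards lie in $[0,1]$, and at least one state-action pair, not known to the learner, has a deterministic clean reward. We give an estimator that uses no information about the noise. It recovers the clean return distributions of a stationary policy, up to one common translation, to 1-Wasserstein error $\varepsilon$. Up to a logarithm, it needs $H^3/\varepsilon^2+(\sigma/\varepsilon)^{O(1/\varepsilon)}$ samples per pair, where $\sigma\ge1$ is a quantile width of the noise. A lower bound of the same form holds for known Gaussian noise. The main tool is a moment comparison theorem for independent sums whose error does not grow with the number of summands.

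## 1 Introduction

Distributional reinforcement learning (DRL) estimates the law of the discounted return (Bellemare et al., 2017). With bounded rewards that are observed exactly, its statistical cost is understood. For $H=1/(1-\gamma)$, about $H^3/\varepsilon^2$ samples per state are necessary and sufficient for Wasserstein error $\varepsilon$ (Rowland et al., 2024; Peng et al., 2024).

Measured rewards are often perturbed. The paper *Representation Regularization in Distributional Reinforcement Learning* (RRDRL, 2026) responds by spreading categorical targets with cardinal B-splines. It proves that the resulting Bellman operator contracts, and it leaves biased and heavy-tailed perturbations open. Behind that work lies a basic question: can one learn the return distribution that would have been seen without the perturbation?

Spreading mass does not achieve this. If all clean rewards are zero and the noise is $\mathcal N(0,\sigma^2)$, the noisy return is at Wasserstein distance at least $\sigma\sqrt{H/\pi}$ from every point mass. By Jensen's inequality, no mean-preserving spread reduces that distance.

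Deconvolution also looks unpromising. The usual contraction argument asks for each reward law to accuracy $\varepsilon/H$. Even under known Gaussian noise, this takes a number of samples exponential in $H/\varepsilon$.

**Our Contribution** We show that the horizon can be removed from the exponential term. Suppose that the clean rewards lie in $[0,1]$, that one of them is deterministic, and that the noise is independent with a common law. Up to a common translation of the returns, the sample complexity of evaluation per state-action pair has the form

$$
\frac{H^3}{\varepsilon^2}+\Big(\frac{\sigma}{\varepsilon}\Big)^{\Theta(1/\varepsilon)}
$$

(Theorems 2 and 3). For any fixed accuracy and any fixed noise law, noise therefore leaves the order of the sample complexity unchanged once the horizon is long enough. The reason is that moment matching errs at a given frequency only in proportion to how much the reward itself damps that frequency. Errors that would otherwise accumulate are suppressed by the same rewards that cause them (Theorem 1).

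**Related Work** Wang et al. (2020) and Chen et al. (2025) correct perturbed rewards in order to maximize the expected return. Zhong et al. (2021) handle symmetric noise without a mean in bandits. Diakonikolas et al. (2023) estimate a difference of means under common noise that has an atom but is otherwise arbitrary. These works target expectations. We know of no earlier sample complexity bound for clean return distributions under noise of unknown law.

Logarithmic rates for Gaussian deconvolution go back to Carroll & Hall (1988). The Hermite argument in our lower bound is standard; see Wu & Yang (2020). Neumann (1997) estimates the noise from a separate sample. Meister (2007) and Gassiat et al. (2022) use analyticity of characteristic functions to weaken assumptions on the noise, and Lemma 1 follows that idea. Cancelling a shared unknown factor between channels is the idea of Xu et al. (1995).

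Kong & Valiant (2017) bound the Wasserstein distance between two bounded laws through their moments. Moment and Fourier comparisons that are uniform in the number of summands are known for bounded integer variables (Daskalakis & Papadimitriou, 2015; Diakonikolas et al., 2016). Theorem 1 treats real variables, which may be close to arbitrary lattices. In DRL, characteristic functions of the return were used by Farahmand (2019), and reconstruction from moments of the return is studied in BCS (2026). We match moments of the individual rewards.

**Organization of the Paper** Section 2 sets up the model. Section 3 defines the estimator and proves the comparison theorem. Section 4 derives the sample complexity results, and Section 5 discusses their limitations.

## 2 Background and Preliminaries

Consider a Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $\mathcal U=\mathcal X\times\mathcal A$. At a pair $u\in\mathcal U$, the *clean reward* has law $\mu_u$ on $[0,1]$. The next state is drawn independently from $P_u$.

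A policy is *reward-blind* if its actions depend only on the history of states and actions and on internal randomness. All stationary and all Markov policies are reward-blind. We write $\eta^\pi_{P,\mu}(x)$ for the law of $\sum_{t\ge0}\gamma^tR_t$ from state $x$, and abbreviate it to $\eta^\pi(x)$ for the true MDP. If $Z\sim\nu$, then $\nu\ominus b$ is the law of $Z-b$.

**Definition 1.** For laws $\nu,\nu'$ with distribution functions $F_\nu,F_{\nu'}$, the 1-Wasserstein and Cramér distances are

$$
w_1(\nu,\nu')=\|F_\nu-F_{\nu'}\|_1,\qquad \ell_2(\nu,\nu')=\|F_\nu-F_{\nu'}\|_2 .
$$

Equivalently, $w_1$ is the largest difference in expectation of a 1-Lipschitz function. The *moment discrepancy* of order $d$ is

$$
q_d(\nu,\nu')=\max_{1\le j\le d}\Big|\int z^j\,(\nu-\nu')(dz)\Big| .
$$

We apply this notation to random variables through their laws.

### 2.1 The Observation Model

For every $u$ the learner receives $n$ observations $(R+\xi,X')$, with $R\sim\mu_u$ and $X'\sim P_u$. All variables are independent.

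**Assumption 1 (Common noise).** The noise $\xi$ has the same law $N$ at every pair, including pairs at absorbing states.

Fix $p\in(0,1/2]$, and let $\sigma\ge1$ be any number such that some interval of length $2\sigma$ has $N$-mass at least $p$. Every law has such a *width*. Neither $p$ nor $\sigma$ is given to the learner.

**Assumption 2 (One deterministic reward).** At least one $\mu_u$ is a point mass. The learner is told neither the pair nor the value.

Assumption 2 cannot simply be dropped. Fair Bernoulli rewards without noise produce the same data as zero rewards with Bernoulli noise. Similarly, a constant can be moved between the rewards and the noise, so returns are in general identifiable only up to a common translation.

For a failure probability $\beta\in(0,1)$, put $\iota=\log(5|\mathcal U|/\beta)\ge1$. The letters $C,c$ denote positive constants that may change between occurrences. They depend at most on $p$ and on the exponent $\alpha$ where it appears. In Sections 3.2 and 3.3 they are absolute.

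### 2.2 Characteristic Functions and the Cubic B-Spline

Let $\varphi_\nu(z)=\int e^{izy}\,\nu(dy)$. For laws on $[-H,H]$, Cauchy–Schwarz and Plancherel give

$$
w_1(\nu,\nu')^2\le 2H\,\ell_2(\nu,\nu')^2=\frac H\pi\int_{\mathbb R}\frac{|\varphi_\nu(\omega)-\varphi_{\nu'}(\omega)|^2}{\omega^2}\,d\omega. \tag{1}
$$

Let $Z$ take values in an interval of length one, and let $\tilde Z$ be an independent copy. We call $\lambda_Z(\omega)=1-|\varphi_Z(\omega)|$ the *damping* of $Z$. Using $1-|\varphi|\ge(1-|\varphi|^2)/2$, and $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, we obtain

$$
\lambda_Z(\omega)\ge\tfrac12\,\mathbb E\big[1-\cos\omega(Z-\tilde Z)\big]\ \ (\omega\in\mathbb R),\qquad
\lambda_Z(\omega)\ge\tfrac15\,\omega^2\operatorname{Var}Z\ \ (|\omega|\le1). \tag{2}
$$

Let $W_2$ be the centered cubic cardinal B-spline, that is, the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$. Its Fourier transform is nonnegative and integrable. Hence

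$$
\chi(\omega)=W_2(2\omega)/W_2(0)
$$

is the characteristic function of a random variable $J$. We have $0\le\chi\le1$, and $\chi$ vanishes outside $[-1,1]$. Near zero, $\chi(\omega)=1-6\omega^2+6|\omega|^3$, so $\mathbb EJ=0$ and $\mathbb EJ^2=12$.

## 3 Denoising the Rewards

### 3.1 The Factorization Estimator

At a pair with deterministic reward, the observed law is a translate of $N$. It is therefore a convolution factor of every other observed law. The estimator searches for a pair with this property.

Let $\hat\psi_u$ be the empirical characteristic function of the observed rewards at $u$. Its expectation is $\psi_u=\varphi_N\varphi_{\mu_u}$. Write $\|g\|_*^2=\frac12\int_{-1}^1|g(\omega)|^2d\omega$.

**Definition 2 (Factorization estimator).** Let $\mathcal F$ be the set of probability laws on the evenly spaced grid of $\lceil2n^{1/4}\rceil+1$ points from $-1$ to $1$. Choose a reference pair $o\in\mathcal U$ and laws $\hat\mu_u\in\mathcal F$ that minimize

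$$
\max_{u\in\mathcal U}\big\|\hat\psi_u-\hat\psi_o\,\varphi_{\hat\mu_u}\big\|_* .
$$

With $\hat P$ the empirical transition kernel, set $\hat\eta^\pi=\eta^\pi_{\hat P,\hat\mu}$.

For each candidate $o$, this amounts to $|\mathcal U|$ least squares problems over a simplex. For the analysis, let $b$ be the mean of $\mu_o$ and put $\nu_u=\mu_u\ominus b$. Then $\nu_u$ is supported on $[-1,1]$, and $\eta^\pi_{P,\nu}(x)=\eta^\pi(x)\ominus Hb$ for every reward-blind $\pi$.

The function $\varphi_N$ may vanish on intervals. The next lemma shows that it can nevertheless be cancelled.

**Lemma 1.** Let $\alpha\in(0,1)$ and $s>0$. Let $g$ be the difference of the characteristic functions of two laws on $[-2,2]$. If $\|\varphi_Ng\|_*\le s$, then

$$
\max_{z\in\mathbb C,\ |z|\le1/\sigma}|g(z)|\le C(\sqrt\sigma\,s)^\alpha .
$$

*Proof.* Translating $N$ does not change $|\varphi_N|$, so assume $N([-\sigma,\sigma])\ge p$. Then

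$$
\int_{-1}^1(1-|w|)\,\varphi_N(w/\sigma)\,dw=\mathbb E\Big[\Big(\frac{\sin(\xi/2\sigma)}{\xi/2\sigma}\Big)^2\Big]\ge0.9p .
$$

Thus $E_0=\{w\in[-1,1]:|\varphi_N(w/\sigma)|\ge p/4\}$ has measure at least $p/2$.

Put $h(w)=g(w/\sigma)$ and $\tau=\sqrt\sigma s$. The hypothesis gives $\int_{E_0}|h|^2\le32\tau^2/p^2$. By Markov's inequality, the compact set $E=\{w\in E_0:|h(w)|\le12p^{-3/2}\tau\}$ has measure at least $p/4$.

Let $Q$ be the Taylor polynomial of $h$ of degree $k\ge1$. The $j$th Taylor coefficient of $h$ has modulus at most $2^{j+1}/j!$. Hence, on the closed unit disc,

$$
|h|\le2e^2,\qquad |h-Q|\le e^2\,2^{k+2}/(k+1)! .
$$

Splitting $E$ into $k$ consecutive parts of equal measure gives points $w_0,\dots,w_k\in E$ with $|w_j-w_l|\ge|j-l|\,p/(4k)$. Lagrange interpolation at these points yields

$$
\max_{|w|\le1}|Q(w)|\le\sum_{j=0}^k\frac{(8k/p)^k}{j!\,(k-j)!}\,\max_E|Q|\le(16e/p)^k\max_E|Q| .
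$$

Consequently there is $B=B(p)$ such that

$$
\max_{|w|\le1}|h(w)|\le B^k\Big(\tau+\frac1{(k+1)!}\Big)\qquad\text{for all }k\ge1 .
$$

If $\tau\ge1$, the lemma follows from $|h|\le2e^2$. Otherwise choose $k$ with $k!\le1/\tau<(k+1)!$ and use $B^k\le C(k!)^{1-\alpha}\le C\tau^{\alpha-1}$. ∎

**Proposition 1.** Under Assumptions 1 and 2, let $\alpha\in(0,1)$. With probability at least $1-\beta/5$,

$$
\max_{u\in\mathcal U}\ \max_{|z|\le1/\sigma}|\varphi_{\nu_u}(z)-\varphi_{\hat\mu_u}(z)|\le\zeta:=C(\sigma\iota/n)^{\alpha/2}. \tag{3}
$$

On this event, $q_d(\nu_u,\hat\mu_u)\le(\sigma d)^d\zeta$ for all $u$ and all $d\ge1$.

*Proof.* We have $\mathbb E\|\hat\psi_u-\psi_u\|_*\le n^{-1/2}$, and changing one observation changes this norm by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\beta/5$,

$$
\|\hat\psi_u-\psi_u\|_*\le\delta:=3\sqrt{\iota/n}\qquad\text{for all }u .
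$$

Let $u_0$ have the deterministic reward $r_0$, so that $\psi_u=\psi_{u_0}\varphi_{\mu_u\ominus r_0}$. Project $\mu_u\ominus r_0$ onto the grid by the usual categorical projection. This replaces $e^{i\omega y}$ by its piecewise linear interpolant in $y$. The mesh is at most $n^{-1/4}$, so the characteristic function changes by at most $n^{-1/2}/8$ on $[-1,1]$.

The minimum in Definition 2 is therefore at most $3\delta$, and

$$
\big\|\varphi_N(\varphi_{\mu_u}-\varphi_{\mu_o}\varphi_{\hat\mu_u})\big\|_*\le5\delta\qquad\text{for all }u .
$$

By Lemma 1, $|\varphi_{\mu_u}-\varphi_{\mu_o}\varphi_{\hat\mu_u}|\le\zeta_0:=C(\sigma\iota/n)^{\alpha/2}$ on the disc $|z|\le1/\sigma$. By Cauchy's estimate, the $j$th moments of $\mu_u$ and $\mu_o*\hat\mu_u$ differ by at most $j!\,\sigma^j\zeta_0$.

Taking $u=u_0$ shows that the reward at the reference pair is almost deterministic:

$$
\operatorname{Var}\mu_o\le\int(y-r_0)^2\,(\mu_o*\hat\mu_{u_0})(dy)\le2\sigma^2\zeta_0+2\sigma\zeta_0\le4\sigma^2\zeta_0 .
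$$

Taylor's formula now gives $|e^{-ibz}\varphi_{\mu_o}(z)-1|\le\frac e2|z|^2\operatorname{Var}\mu_o\le2e\zeta_0$ on the disc. Finally,

$$
\varphi_{\nu_u}-\varphi_{\hat\mu_u}=e^{-ibz}(\varphi_{\mu_u}-\varphi_{\mu_o}\varphi_{\hat\mu_u})+(e^{-ibz}\varphi_{\mu_o}-1)\varphi_{\hat\mu_u},
$$

which has modulus at most $(e+2e^2)\zeta_0$ there. This proves (3), and Cauchy's estimate gives the moment bound. ∎

### 3.2 Moment Matching without Error Accumulation

We now pass from moments of rewards to the law of the return. A large variance alone does not make a sum smooth, since a variable on a lattice has no damping at the frequency of that lattice. We therefore approximate $e^{i\omega x}$ by a polynomial that is exact on the relevant lattice.

**Lemma 2.** Let $d\ge40$ be an integer, $1\le\omega\le d/40$ and $\vartheta\in\mathbb R$. There is a polynomial $Q$ of degree at most $d$, with the moduli of its coefficients summing to at most $2^d$, such that

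$$
|e^{i\omega x}-Q(x)|\le2^{-d}\big(1-\cos(\omega x-\vartheta)\big)\qquad(|x|\le1).
$$

*Proof.* The function $1-\cos(\omega x-\vartheta)$ has at most $\omega/\pi+2$ distinct zeros in $[-1-\pi/\omega,\,1+\pi/\omega]\subset[-5,5]$. List each of them twice, and append copies of $0$ to obtain nodes $y_0,\dots,y_d$. Let $Q$ be the Hermite interpolant of $e^{i\omega x}$ at these nodes.

By the Hermite–Genocchi formula, every divided difference of $e^{i\omega x}$ of order $j$ at real nodes has modulus at most $\omega^j/j!$. Newton's form of $Q$ therefore has coefficient sum at most $\sum_j(6\omega)^j/j!\le e^{6\omega}\le2^d$.

For $|x|\le1$, let $s\le\pi/\omega$ be the distance from $x$ to the nearest zero. This zero occurs at least twice among the nodes, and $1-\cos(\omega x-\vartheta)\ge2\omega^2s^2/\pi^2$. The interpolation remainder thus satisfies

$$
|e^{i\omega x}-Q(x)|\le\frac{\omega^{d+1}}{(d+1)!}\,6^{d-1}s^2\le\frac{(6\omega)^{d+1}}{(d+1)!}\big(1-\cos(\omega x-\vartheta)\big).
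$$

The last fraction is at most $(6e/40)^{d+1}\le2^{-d}$. ∎

**Lemma 3.** Let $Z,Z'$ have mean zero, each with values in an interval of length one. Let $d\ge40$ and $q=q_d(Z,Z')$. For $|\omega|\le d/40$,

$$
|\varphi_Z(\omega)-\varphi_{Z'}(\omega)|\le\min(1,\omega^2)\big(2^{d+1}q+2^{2-d}\lambda_Z(\omega)\big).
$$

*Proof.* Both variables lie in $[-1,1]$. Denote the left side by $D$ and write $\lambda=\lambda_Z(\omega)$. By conjugation, assume $\omega\ge0$.

Suppose $\omega\ge1$, and let $\vartheta$ be an argument of $\varphi_Z(\omega)$. Then

$$
\mathbb E[1-\cos(\omega Z-\vartheta)]=\lambda,\qquad\mathbb E[1-\cos(\omega Z'-\vartheta)]\le\lambda+D .
$$

Lemma 2 gives $D\le2^dq+2^{-d}(2\lambda+D)$, and rearranging proves the claim.

Suppose $\omega\le1$, and put $v=\operatorname{Var}Z$. The means agree and $\operatorname{Var}Z'\le v+q$. Taylor's formula and (2) give

$$
D\le q\sum_{j=2}^d\frac{\omega^j}{j!}+\frac{(2v+q)\,\omega^{d+1}}{(d+1)!}\le\omega^2\Big(q+\frac{10\lambda}{(d+1)!}\Big),
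$$

which implies the claim. ∎

The next lemma is the classical estimate behind Esseen's (1968) bound for concentration functions.

**Lemma 4.** Let $Z_1,\dots,Z_T$ each take values in an interval of length one. Put $\Lambda=\sum_t\lambda_{Z_t}$ and $V=1+\sum_t\operatorname{Var}Z_t$. For every interval $I$ of length one,

$$
\int_Ie^{-\Lambda(\omega)/2}\,d\omega\le CV^{-1/2},\qquad\int_{-1}^1\omega^2e^{-\Lambda(\omega)/2}\,d\omega\le CV^{-3/2}.
$$

*Proof.* We may assume $V_0:=V-1\ge1$. The second bound follows from the second part of (2).

For the first, let $M$ be the sum of the laws of $Z_t-\tilde Z_t$. Then $\varpi(dy)=y^2M(dy)/(2V_0)$ is a probability measure on $[-1,1]\setminus\{0\}$. By (2) and Jensen's inequality,

$$
e^{-\Lambda(\omega)/2}\le\int\exp\Big(-V_0\,\frac{1-\cos\omega y}{2y^2}\Big)\varpi(dy).
$$

For fixed $y$, the integrand has period $2\pi/|y|>1$ in $\omega$. Its integral over $I$ is at most its integral over the period centered at zero. That integral is at most $\int_{\mathbb R}e^{-V_0\omega^2/\pi^2}d\omega=CV_0^{-1/2}$. ∎

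We can now prove the comparison theorem.

**Theorem 1 (Moment comparison for sums).** There is an absolute constant $K$ with the following property. Let $d\ge40$. Let $(X_t)_{t\le T}$ and $(X'_t)_{t\le T}$ be two sequences of independent $[-1,1]$-valued variables with $\sum_tq_d(X_t,X_t')\le8^{-d}$. Then

$$
w_1\Big(\sum_tX_t,\ \sum_tX'_t\Big)\le\frac Kd .
$$

*Proof.* *(Centering.)* Put $Z_t=(X_t-\mathbb EX_t)/2$ and $S=\sum_tZ_t$, and define $Z'_t$ and $S'$ in the same way. Expand $(x-\mathbb EX_t)^j$ binomially, and then change the center of $X_t'$ from $\mathbb EX_t$ to $\mathbb EX'_t$. For $j\le d$ this gives

$$
|\mathbb EZ_t^j-\mathbb E(Z_t')^j|\le2^{-j}(2^j+j2^{j-1})\,q_d(X_t,X'_t)\le d\,q_d(X_t,X'_t).
$$

The distance in the theorem is at most $8^{-d}+2w_1(S,S')$, so it suffices to bound $w_1(S,S')$.

Set $\theta=2^{2-d}$, $\Omega=d/40$, $\lambda_t=\lambda_{Z_t}$ and $r_t=2^{d+1}q_d(Z_t,Z'_t)$. Then $\sum_tr_t\le2^{d+1}d\,8^{-d}\le\theta$. With $\Lambda$ and $V$ as in Lemma 4, both $S$ and $S'$ have variance at most $V$.

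*(Characteristic functions.)* Let $|\omega|\le\Omega$. By Lemma 3,

$$
\max(|\varphi_{Z_t}|,|\varphi_{Z'_t}|)\le1-\lambda_t+r_t+\theta\lambda_t\le e^{r_t-\lambda_t/2}.
$$

Replace the factors of $\varphi_S$ by those of $\varphi_{S'}$ one at a time. Since $\lambda_t\le1$, we obtain

$$
|\varphi_S-\varphi_{S'}|\le\min(1,\omega^2)\sum_t(r_t+\theta\lambda_t)\,e^{\theta+1/2-\Lambda/2}\le C\theta\min(1,\omega^2)\,e^{-\Lambda/4}. \tag{4}
$$

The last step uses $\sum_t(r_t+\theta\lambda_t)\le\theta(1+\Lambda)$.

*(Smoothing.)* Let $J,\tilde J$ be independent copies of the variable from Section 2.2, independent of everything else. Put $A=S+J/\Omega$, $A'=S'+J/\Omega$ and $h=F_A-F_{A'}$. Then

$$
w_1(S,S')\le\|h\|_1+2\sqrt{12}/\Omega .
$$

The Fourier transform of $h$ has modulus $|\varphi_S-\varphi_{S'}|\,\chi(\omega/\Omega)/|\omega|$, which vanishes for $|\omega|>\Omega$. By (4), its square is at most $C\theta^2\min(\omega^2,\omega^{-2})e^{-\Lambda/2}$ on the whole line.

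Split $h=h_0+h_1$, where $h_0=F_{A+\tilde J}-F_{A'+\tilde J}$. The transforms of $h_0$ and $h_1$ are that of $h$ multiplied by $\chi$ and by $1-\chi$, respectively. Plancherel's identity and Lemma 4, summed over unit intervals in the case of $h_1$, give

$$
\|h_0\|_2\le C\theta V^{-3/4},\qquad\|h_1\|_2\le C\theta V^{-1/4}.
$$

*(From $L^2$ to $L^1$.)* Chebyshev's inequality gives $|h_0(x)|\le CV/x^2$. Applying Cauchy–Schwarz on $[-y,y]$, we get

$$
\|h_0\|_1\le C\big(\sqrt y\,\theta V^{-3/4}+V/y\big)\qquad(y>0).
$$

The choice $y=V\theta^{-2/3}$ yields $\|h_0\|_1\le C\theta^{2/3}$.

Next, $h_1=(F_A-F_{A+\tilde J})-(F_{A'}-F_{A'+\tilde J})$. The quantity $|F_A(x)-F_{A+\tilde J}(x)|$ is at most the probability that $x$ lies between $A$ and $A+\tilde J$. Its integral over $|x|>y$ is therefore at most

$$
\mathbb E\big[|\tilde J|\,\mathbf 1\{|A|+|\tilde J|>y\}\big]\le\frac{\mathbb E\big[|\tilde J|(|A|+|\tilde J|)\big]}{y}\le\frac{C\sqrt V}{y}.
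$$

The same holds for $A'$. Thus $\|h_1\|_1\le C(\sqrt y\,\theta V^{-1/4}+\sqrt V/y)$, and $y=\sqrt V\theta^{-2/3}$ yields $\|h_1\|_1\le C\theta^{2/3}$.

Altogether, $w_1(S,S')\le C\theta^{2/3}+C/d\le C/d$. ∎

**Corollary 1.** Let $d\ge40$, and let $(\nu_u)$ and $(\nu'_u)$ be reward laws on $[-1,1]$ with $\max_uq_d(\nu_u,\nu_u')\le8^{-d}/H$. For every kernel $P$, reward-blind policy $\pi$ and state $x$,

$$
w_1\big(\eta^\pi_{P,\nu}(x),\,\eta^\pi_{P,\nu'}(x)\big)\le K/d .
$$

*Proof.* The state-action path has the same law in both MDPs. Given the path, the discounted rewards are independent, and their moment discrepancies sum to at most $\sum_t\gamma^t8^{-d}/H=8^{-d}$. Apply Theorem 1 to the first $T$ terms, let $T\to\infty$, and average over paths using the dual form of $w_1$. ∎

### 3.3 Estimated Transitions

Part (i) of the next lemma is the rate of Rowland et al. (2024). We include a short version of their variance argument to cover our plug-in estimator.

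**Lemma 5.** Fix reward laws $\nu$ on $[-1,1]$, and let $n\ge H^2\iota$. Each of the following holds with probability at least $1-4\beta/5$.

(i) For a given stationary $\pi$, $\ \max_xw_1(\eta^\pi_{\hat P,\nu}(x),\eta^\pi_{P,\nu}(x))\le C\sqrt{H^3\iota/n}$.

(ii) The same bound, with $\iota$ replaced by $|\mathcal X|+\iota$, holds for all reward-blind policies at once.

*Proof.* (i) Let $F_x$ and $\hat F_x$ be the distribution functions of the return under $P$ and $\hat P$. Define

$$
\bar F_u=\sum_yP_u(y)F_y,\qquad s_u=\sum_yP_u(y)\|F_y-\bar F_u\|_2^2,\qquad\Gamma_x=\int F_x(1-F_x)\in[0,H/2].
$$

A superscript $\pi$ denotes averaging over actions. We have $\int\bar F_u(1-\bar F_u)=P_u\Gamma+s_u$. The functional $\int F(1-F)$ is concave and translation invariant, and it scales linearly under dilation. The Bellman equation therefore gives

$$
\Gamma\ge\gamma(P^\pi\Gamma+s^\pi). \tag{5}
$$

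We use Bernstein's inequality in Hilbert space (Smale & Zhou, 2007, Lemma 2). It states that the average of $n$ i.i.d. centered vectors of norm at most $B$ and mean squared norm $s$ has norm at most $\sqrt{2s\iota/n}+2B\iota/n$, with probability at least $1-2e^{-\iota}$. Together with Hoeffding's inequality, it shows that with probability at least $1-4\beta/5$, for all $u$,

$$
\Big\|\sum_y(\hat P_u-P_u)(y)F_y\Big\|_2\le\sqrt{2s_u\iota/n}+C\sqrt H\,\iota/n,\qquad|(\hat P_u-P_u)\Gamma|\le H\sqrt{\iota/n}\le1 .
$$

The matrix $M=(I-\sqrt\gamma\hat P^\pi)^{-1}$ is nonnegative with row sums at most $2H$. From (5) we get $s^\pi\le(I-\sqrt\gamma\hat P^\pi)\Gamma+2$, and hence $Ms^\pi\le5H$.

Put $D_x=\|\hat F_x-F_x\|_2$. Subtracting the two Bellman equations gives

$$
D\le\sqrt\gamma\,\hat P^\pi D+\sqrt{2s^\pi\iota/n}+C\sqrt H\,\iota/n .
$$

By Cauchy–Schwarz, $M\sqrt{s^\pi}\le\sqrt{10}\,H$. Hence $D\le CH\sqrt{\iota/n}$, and (1) proves (i).

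(ii) The empirical law on $|\mathcal X|$ points satisfies $\mathbb E\exp\big(\frac n2\mathrm{KL}(\hat P_u\|P_u)\big)\le2^{|\mathcal X|-1}$ (Agrawal, 2020). So, with probability at least $1-\beta/5$, all these divergences are at most $\kappa=2(|\mathcal X|+\iota)/n$. By the chain rule and Pinsker's inequality, the laws of the two trajectories up to time $t$ are then within total variation $\sqrt{t\kappa/2}$, under every policy.

Let $G_t$ be the partial return up to time $t$, with $G_{-1}=0$, and let $f$ be 1-Lipschitz. The increment $f(G_t)-f(G_{t-1})$ is bounded by $\gamma^t$ in modulus. The expectations of $f(G_\infty)$ therefore differ by at most $\sum_t2\gamma^t\sqrt{t\kappa/2}\le\sqrt{2\kappa H^3}$. ∎

## 4 Sample Complexity

### 4.1 Evaluation

**Theorem 2 (Upper bound).** Suppose that Assumptions 1 and 2 hold. Let $\pi$ be stationary and $\varepsilon\in(0,1/2]$. There is $C$, depending only on $p$, such that if

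$$
n\ge C\iota\Big(\frac{H^3}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^{C/\varepsilon}\Big),
$$

then with probability at least $1-\beta$,

$$
\max_{x\in\mathcal X}\ w_1\big(\hat\eta^\pi(x),\ \eta^\pi(x)\ominus Hb\big)\le\varepsilon. \tag{6}
$$

*Proof.* Take $d=\max(40,\lceil2K/\varepsilon\rceil)$, and apply Proposition 1 with $\alpha=4/5$. The hypothesis of Corollary 1 holds for $\nu$ and $\hat\mu$ once $H(8\sigma d)^d\zeta\le1$, that is, once

$$
n\ge C\iota\,\sigma\big(H(8\sigma d)^d\big)^{5/2}.
$$

Since $\sigma/\varepsilon\ge2$, the right side is at most $\iota H^{5/2}B$ with $B=(\sigma/\varepsilon)^{C/\varepsilon}$. Considering the cases $B\le\sqrt H$ and $B>\sqrt H$ shows that $H^{5/2}B\le H^3+B^6$. The assumed sample size is therefore sufficient, and

$$
w_1\big(\eta^\pi_{P,\hat\mu}(x),\ \eta^\pi(x)\ominus Hb\big)\le\varepsilon/2\quad\text{for all }x\text{ and all reward-blind }\pi. \tag{7}
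$$

The laws $\hat\mu$ are independent of $\hat P$. Conditionally on them, Lemma 5(i) bounds the distance from $\eta^\pi_{P,\hat\mu}(x)$ to $\hat\eta^\pi(x)$ by $\varepsilon/2$. A union bound completes the proof. ∎

If the learner knows a deterministic pair and its reward, it can fix $o$ to be that pair. The proof is unchanged, and the translation $Hb$ is then known.

**Theorem 3 (Lower bound).** There is an absolute $c>0$ with the following property. Let $\varepsilon\in(0,c]$ and $\sigma\ge1$, and let the noise be $\mathcal N(0,\sigma^2)$ and known. Consider the MDPs with one action and two states $x_0,x_1$, where $x_0$ is absorbing with clean reward zero. Suppose that on each of them, with probability at least $3/4$, an estimator satisfies (6) for some real $b$. Then

$$
n\ge c\Big(\frac{H^3}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^{c/\varepsilon}\Big).
$$

*Proof.* If one output satisfies (6) for two such MDPs, the state $x_0$ forces the two translations to differ by at most $2\varepsilon$. The return laws at $x_1$ are then within $4\varepsilon$ of each other. So whenever they are more than $4\varepsilon$ apart, the success events are disjoint, and the laws of the data are at total variation distance at least $1/2$.

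*(First term.)* We use the self-loop construction of Azar et al. (2013). Give $x_1$ reward one and self-loop probability $\gamma$ or $\gamma+s$, where $s=20\varepsilon/H^2$. The mean returns differ by at least $s\gamma/(1-\gamma^2)^2\ge2sH^2/9>4\varepsilon$. The divergence per observation is at most $s^2/(\gamma(1-\gamma))\le800\varepsilon^2/H^3$. Pinsker's inequality gives $n\ge H^3/(1600\varepsilon^2)$.

*(Second term.)* Let $x_1$ lead to $x_0$ with certainty, and put $k=\lceil1/(16\varepsilon)\rceil-1$. Let the reward law at $x_1$ be either uniform on $[0,1]$ or its $k$-point Gauss quadrature. The first $2k-1$ moments agree. Every law with $k$ atoms is at distance at least $1/(4k)>4\varepsilon$ from the uniform law.

Let $m_j\in[-1,1]$ be the difference of the $j$th moments. The two observed densities differ by the $\mathcal N(0,\sigma^2)$ density times $\sum_{j\ge2k}m_j\mathrm{He}_j(y/\sigma)/(\sigma^jj!)$, where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. By Cauchy–Schwarz and orthogonality, their total variation distance is at most

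$$
\frac12\Big(\sum_{j\ge2k}\frac{1}{\sigma^{2j}j!}\Big)^{1/2}\le\frac{1}{\sigma^{2k}\sqrt{(2k)!}} .
$$

Total variation is subadditive over independent observations. Hence $n\ge\frac12(2k\sigma^2/e)^k$, which is at least $(\sigma/\varepsilon)^{c/\varepsilon}$ for small $c$. ∎

Fix $\sigma$, $|\mathcal U|$ and $\beta\le1/4$, and let $H$ grow. Theorems 2 and 3 then locate a threshold at

$$
\varepsilon\asymp\frac{\log\log H}{\log H}.
$$

Above a large multiple of this value, the noiseless order $H^3/\varepsilon^2$ suffices under arbitrary unknown noise. Below a small multiple, it does not suffice even under known Gaussian noise.

The second construction in Theorem 3 uses a random reward only once. When random rewards recur, the return is much easier to learn.

**Theorem 4 (Recurrent random rewards).** Suppose that Assumptions 1 and 2 hold, and let $\pi$ be stationary. Suppose that from every state, with probability at least $1/2$, one of the first $\tau$ pairs visited has clean reward variance at least $v>0$. Put $\rho=vH/(\sigma^2\tau)$ and let $\alpha\in(0,1)$. There is $C=C(p,\alpha)$ such that (6) holds with probability at least $1-\beta$ whenever

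$$
C\sqrt{\sigma H}\,e^{-\rho/C}\le\varepsilon\le\tfrac12\qquad\text{and}\qquad n\ge C\iota\,\sigma\big(\sigma H^3/\varepsilon^2\big)^{1/\alpha}.
$$

*Proof.* For $C\ge2$, the condition on $\varepsilon$ implies $\rho\ge1$. Hence $H\ge\tau$ and $v/\sigma^2\ge1/H$. Work on the event (3). The sample size ensures $\zeta\le c\varepsilon/\sqrt{\sigma H^3}$, with $c$ as small as we wish. In particular, $\zeta\le v/(640\sigma^2)$.

Let $\Phi$ and $\hat\Phi$ be the characteristic functions of $\eta^\pi_{P,\nu}(x)$ and $\eta^\pi_{P,\hat\mu}(x)$. If $(u_t)$ is the state-action path, then

$$
\Phi(\omega)=\mathbb E\prod_t\varphi_{\nu_{u_t}}(\gamma^t\omega),
$$

and similarly for $\hat\Phi$. By (3) and the Schwarz lemma, $|\varphi_{\nu_u}(z)-\varphi_{\hat\mu_u}(z)|\le\sigma\zeta|z|$ for $|z|\le1/\sigma$. Therefore

$$
|\Phi(\omega)-\hat\Phi(\omega)|\le H\sigma\zeta|\omega|\qquad(|\omega|\le1/\sigma).
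$$

Now let $|\omega|>1/\sigma$, and let $t_0$ be the first time at which $\gamma^t|\omega|\le1/\sigma$. Since $\gamma\ge1/2$ and $\gamma^H\ge1/4$, we have $\gamma^t|\omega|\in[1/(8\sigma),1/\sigma]$ for $t_0\le t\le t_0+H$. At such a time, by (2) and (3), a pair with variance at least $v$ contributes a factor of modulus at most $1-v/(640\sigma^2)$ to each product.

This window contains at least $H/(2\tau)$ disjoint blocks of $\tau$ consecutive steps. Applying the Markov property at the start of each block gives

$$
|\Phi(\omega)|,\ |\hat\Phi(\omega)|\le\Big(1-\frac{v}{1280\sigma^2}\Big)^{H/(2\tau)}\le e^{-\rho/2560}.
$$

Inserting the bounds for the two frequency ranges into (1) yields

$$
w_1\big(\eta^\pi_{P,\nu}(x),\eta^\pi_{P,\hat\mu}(x)\big)\le C_0\sqrt{\sigma H}\,\big(H\zeta+e^{-\rho/2560}\big)
$$

with $C_0$ absolute. This is at most $\varepsilon/2$ when $C$ is large. Lemma 5(i) finishes the proof as in Theorem 2. ∎

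For fixed $\sigma,v,\tau$ and large $H$, Theorem 4 covers all $\varepsilon\in[e^{-c'H},1/2]$, for some $c'>0$ independent of $H$. Throughout this range, the sample size exceeds the noiseless rate by only an arbitrarily small power.

### 4.2 Control

The translation in (6) is the same for all policies, so it does not affect comparisons by the usual risk measures.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold, that $\varepsilon\in(0,1/2]$, and that

$$
n\ge C(|\mathcal X|+\iota)H^3/\varepsilon^2+C\iota(\sigma/\varepsilon)^{C/\varepsilon}.
$$

With probability at least $1-\beta$, (6) holds for all reward-blind policies at once.

On this event, let $\varrho$ be any functional that is $L$-Lipschitz in $w_1$ and satisfies $\varrho(\nu\ominus y)=\varrho(\nu)-y$. Let $\Pi$ be any class of reward-blind policies, and let $x$ be a state. If $\hat\pi\in\Pi$ maximizes $\varrho(\hat\eta^\pi(x))$ over $\Pi$ to within $\varepsilon'$, then

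$$
\varrho(\eta^{\hat\pi}(x))\ge\sup_{\pi\in\Pi}\varrho(\eta^\pi(x))-2L\varepsilon-\varepsilon'.
$$

*Proof.* Combining (7) with Lemma 5(ii) gives the first claim. It implies $|\varrho(\hat\eta^\pi(x))+Hb-\varrho(\eta^\pi(x))|\le L\varepsilon$ for every $\pi\in\Pi$. The term $Hb$ cancels when two policies are compared. ∎

For example, the conditional value-at-risk of the lower tail at level $q$ satisfies these conditions with $L=1/q$.

## 5 Discussion and Conclusion

Under common additive noise and with one deterministic reward, clean return distributions can be learned up to translation without any model of the noise. Bias and heavy tails leave the form of the sample complexity the same as for known Gaussian noise. The exponential cost of deconvolution is governed by the accuracy relative to a single reward, and it does not compound over the horizon.

Theorem 1 also applies when there is no noise. By Corollary 1, replacing every bounded reward law by a Gauss quadrature with $O(1/\varepsilon)$ atoms changes the return law of every reward-blind policy by at most $\varepsilon$, at every horizon.

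Several limitations remain. The constants in the exponents of Theorems 2 and 3 do not match. The analysis is tabular and uses a generative model, with rewards independent of next states and one noise law for all pairs. We do not show that the factor $|\mathcal X|$ in Corollary 2 is necessary. That corollary also excludes policies that react to observed rewards, although such policies can do better on risk-sensitive objectives. They destroy the conditional independence used in Corollary 1, and we leave their treatment open.
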